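# JOINT ASYMPTOTIC NORMALITY OF WHOLE CONDITIONAL QUANTILE CURVES: THE SHARP HÖLDER THRESHOLD FOR A REDUCTION TO WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let $(X,Y)$ take values in $\mathbf R^d\times\mathbf R$, and fix finitely many quantile levels. Suppose that, on a box containing the conditional quantile curves, the unknown joint density is bounded below and is Hölder of order $\beta$ in $x$ and $\gamma$ in $y$, and that its integrals in $y$ are also $\beta$-Hölder in $x$. We ask when a randomized procedure can turn an i.i.d. sample of size $n$ into the true quantile curves plus Gaussian white noise of order $n^{-1/2}$, with total variation error tending to zero uniformly over a sufficiently large Hölder ball. This is possible if and only if $\beta>d/2$ and $2\beta\gamma\ge d$. In that case the procedure can report its noise covariance, which converges to the efficiency bound. Kernel smooths of the output are then asymptotically jointly normal about the smoothed curves, for any number of points and any bandwidths. For all $\beta,\gamma>0$ we also find the best attainable exponent of the noise level.*

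**Keywords:** *Conditional quantile, joint normality, total variation, white noise, comparison of experiments.*

**MSC:** *primary 62G08, 62B15, secondary 62E20, 62G20.*

## 1. Introduction

Conditional quantiles are seldom used one at a time. A prediction interval needs two levels, a comparison of subpopulations needs several covariate values, and a statement about shape needs the whole curve. Inference in each case rests on the joint law of the estimates.

Schuster [24] proved that kernel regression estimates at finitely many distinct points are asymptotically normal and independent. Salha [22] proved the corresponding result, at two points, for the conditional quantile estimator of Samanta [23]. His diagonal covariance matrix is the one that would arise from smoothing the observation
$$dZ(x)=q_\alpha(x)\,dx+n^{-1/2}\sigma(x)\,dW(x),\qquad \sigma^2(x)=\frac{\alpha(1-\alpha)}{g(x)f^2(q_\alpha(x)\mid x)}.\tag{1}$$
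Here $q_\alpha$ is the conditional quantile, $g$ is the density of $X$ and $W$ is a Brownian sheet. We ask whether (1) itself can be produced from the sample, without knowledge of $f$ or $g$. If it can, joint normality holds for all points and all bandwidths at once.

Existing limit theory gives parts of this. Bahadur representations [2], [13] and Gaussian couplings [1] approximate an estimator of a given resolution, pointwise or in the supremum norm. Fixed averages of a quantile curve are estimated at the rate $n^{-1/2}$ in [8], and by debiasing in [9] and [11]. These results do not control the law of the whole curve in total variation.

Such control is the subject of asymptotic equivalence, developed in [4] and [20] and extended to multivariate random designs in [21]. Grama and Nussbaum [12] allow non-Gaussian noise from a known family. The closest work is that of Brown, Cai and Zhou [3] and Cai and Zhou [7]. For an equispaced design on an interval and i.i.d. errors of unknown law, they show that the medians of bins behave like Gaussian regression data. We know of no sharp result for an unknown error law that changes with $x$.

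We settle the question for the classes of Section 3, in which the joint density is locally bounded below and has smoothness $\beta$ in $x\in[0,1]^d$ and $\gamma$ in $y$. For finitely many levels and a large enough radius, a uniformly valid reduction to white noise of order $n^{-1/2}$ exists exactly when
$$\beta>d/2\qquad\text{and}\qquad 2\beta\gamma\ge d.\tag{2}$$
The function $\sigma$ in (1) is replaced by a uniformly consistent estimate, which is part of the output. When $\beta=\gamma$, condition (2) reads $\beta\ge1/\sqrt2$ for $d=1$, and $\beta>d/2$ for $d\ge2$. The reduction goes in one direction only, since the sample also contains information about other features of $f$.

The main tool is Lemma 1. We estimate a normal *density* without bias from a Poisson sample, show that the estimate has almost no negative part, and draw from its positive part. This gives a normal approximation whose error is smaller than every power of the inverse local sample size, at an arbitrarily small cost in variance. Unbiased estimation of normal laws goes back to Kolmogorov [16], and signed kernels are turned into Markov kernels, for other models, in [18].

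The construction also uses undersmoothed estimates from separate subsamples as in [19], the second moment method for mixtures [14], and extrapolation in the noise variance as in [10]. The two impossibility proofs adapt the sign counting of Brown and Zhang [5] and the moment matching of [17] and [6].

Section 2 gives the definitions. Section 3 contains the conditions, the procedure and seven lemmas. The main results are proved in Section 4 and applied in Section 5. The Appendix proves the lemmas.

## 2. Basic Definitions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with density $f$ on $\mathbf R^d\times\mathbf R$. Put $\mathcal X=[0,1]^d$ and fix a set $\mathcal A\subset(0,1)$ of $k<\infty$ levels. Write
$$g(x)=\int_{-\infty}^\infty f(x,v)\,dv,\qquad B(x,y)=\int_{-\infty}^y f(x,v)\,dv,\qquad M_\alpha(x,y)=B(x,y)-\alpha g(x).$$

**Definition 1.** The conditional quantile $q_\alpha(x)$ is the root of $M_\alpha(x,\cdot)$. Let $q=(q_\alpha)_{\alpha\in\mathcal A}$ and $f_\alpha(x)=f(x,q_\alpha(x))$, and define
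$$\Sigma_f(x)_{\alpha\alpha'}=\frac{g(x)\,\Gamma_{\alpha\alpha'}}{f_\alpha(x)f_{\alpha'}(x)},\qquad \Gamma_{\alpha\alpha'}=\min(\alpha,\alpha')-\alpha\alpha'.\tag{3}$$
The matrix $\Gamma$ is positive definite. For one level, $\Sigma_f$ is the function $\sigma^2$ of (1).

**Definition 2.** Let $\mu\in L^2(\mathcal X;\mathbf R^k)$, and let $S(x)$ be a bounded, positive semidefinite matrix function. The white noise law $\mathcal N(\mu,S)$ is the law of the Gaussian process $Z(w)$, $w\in L^2(\mathcal X;\mathbf R^k)$, with mean $\int w^T\mu$ and covariance $\int w^TSw'$. We identify $Z$ with its values on a fixed orthonormal basis.

**Definition 3.** A *conversion at precision $\nu$* is a randomized procedure that maps the sample to a pair $(Z,\hat\Sigma)$. Its *error* at $f$ is the total variation distance between the laws of $(Z,\hat\Sigma)$ and $(Z^*,\hat\Sigma)$, where $Z^*$ has the conditional law $\mathcal N(q,\hat\Sigma/\nu)$ given $\hat\Sigma$. A sequence of conversions is *valid* over a class of densities if the supremum of its error over the class tends to zero.

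The covariance of a conversion can be enlarged, without increasing the error, by adding independent white noise. We call this *adding noise*.

**Definition 4.** For an integer $1/h$, divide $\mathcal X$ into cubes of side $h$, called $h$-cells. Let $\Pi_h(x,u)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree less than $\beta$ on each cell, and set it to zero for $u\notin\mathcal X$. A *Poisson sample of size $m$* is a Poisson process with intensity $mf$. From such a sample we form
$$\hat B(x,y)=\frac1m\sum_i\Pi_h(x,X_i)\mathbf 1\{Y_i\le y\},\qquad \hat g(x)=\hat B(x,\infty),\qquad \hat M_\alpha=\hat B-\alpha\hat g.$$

Let $\|v\|_\beta$ be the sum of the supremum norms of the derivatives of $v$ of order less than $\beta$, plus the Hölder constants, of exponent $\beta+1-\lceil\beta\rceil$, of the highest ones. The kernel $\Pi_h(x,u)$ vanishes unless $x$ and $u$ share a cell. By scaling and Taylor's formula,
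$$|\Pi_h(x,u)|\le Ch^{-d},\qquad \|\Pi_hv-v\|_\infty\le Ch^\beta\|v\|_\beta.\tag{4}$$

**Definition 5.** Let $\varphi$ be the standard normal density on $\mathbf R^m$, and let $N$ have this density. The *signed density* of finitely many vectors $\xi_i\in\mathbf R^m$ is
$$p(z)=\varphi(z)\,E_N\prod_i\{1+\xi_i\cdot(z+\mathrm iN)\}.$$

It is real because $N$ is symmetric. With the dot product extended bilinearly,
$$\int e^{w\cdot z}p(z)\,dz=e^{w\cdot w/2}\prod_i(1+w\cdot\xi_i),\qquad w\in\mathbf C^m.\tag{5}$$
To see this for real $w$, shift $z$ by $w$ and use that a polynomial in $N'+\mathrm iN$, with $N'$ an independent copy of $N$, has mean equal to its constant term. Analytic continuation gives the general case. In particular, $\int p=1$.

## 3. Preliminary Theorems and Lemmas

For $\beta,\gamma>0$, let $\mathcal F(\beta,\gamma,L)$ be the class of densities that satisfy the following conditions.

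1. The functions $g$, $B(\cdot,y)$ and $f(\cdot,y)$, $|y|\le2$, have $\|\cdot\|_\beta$ norm at most $L$ on $\mathcal X$.
2. For each $x\in\mathcal X$, the function $f(x,\cdot)$ has $\|\cdot\|_\gamma$ norm at most $L$ on $[-2,2]$.
3. $f\ge1/L$ on $\mathcal X\times[-2,2]$, and $|q_\alpha|\le1$ on $\mathcal X$ for all $\alpha\in\mathcal A$.

The numbers 1 and 2 fix the scale of $Y$. No moments of $Y$ are required. For $d=1$, the smoothness assumptions of [22] imply Conditions 1 and 2 with $\beta=\gamma=1$ and some $L$. Throughout, $L\ge L_0(d,\beta,\gamma,\mathcal A)$, where $L_0$ is chosen in the Appendix and matters only for the negative results.

We use three known theorems.

**Theorem 1 (Poisson sums).** Let $\{U_i\}$ be a Poisson process with finite intensity $\Lambda$, and let $a$ be a bounded complex function. Then $E\prod_i\{1+a(U_i)\}=\exp\int a\,d\Lambda$. If $a$ is real, then $S=\sum_ia(U_i)$ has $j$th cumulant $\int a^jd\Lambda$, and
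$$P(|S-ES|>t)\le2\exp\Big\{-\frac{t^2}{2\int a^2d\Lambda+2t\|a\|_\infty/3}\Big\}.$$

*Proof.* See [15, Chapter 3] for the identities. The inequality follows from them by Bernstein's argument.

**Theorem 2 (Minimax theorem).** Let $A$ be convex and let $\mathcal R$ be compact and convex. If $\Psi(a,R)$ is affine in each argument and continuous in $R$, then $\inf_a\max_R\Psi=\max_R\inf_a\Psi$.

*Proof.* See [25, Section 4].

**Theorem 3 (Information bound).** Let $f_t=f(1+tu)$, with $u$ bounded and $\int uf=0$, and let $\vartheta(t)$ be differentiable at $0$. Suppose that possibly randomized statistics satisfy $\sqrt n\{T_n-\vartheta(t/\sqrt n)\}\to N(0,v)$ in law under $f_{t/\sqrt n}$, for every $t$. Then $v\int u^2f\ge\vartheta'(0)^2$.

*Proof.* This follows from the convolution theorem [26, Theorem 8.8].

The first three lemmas do not involve quantiles.

**Lemma 1.** Let $\{U_i\}$ be a Poisson process with finite intensity $\Lambda$, and let $\xi$ be a function into $\mathbf R^m$ with $|\xi|\le\eta\le1$. Put $\mu=\int\xi\,d\Lambda$ and $V=\int\xi\xi^Td\Lambda$. Suppose that, for some $\varepsilon>0$ and $r<\infty$,

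i. $V\le(1-\varepsilon)I$ and $\operatorname{tr}V\le r$;

ii. outside a set of $\Lambda$-measure at most $\eta$, the values of $\xi$ lie in a fixed subspace of dimension at most $r$.

Let $p$ be the signed density of the vectors $\xi(U_i)$, and draw $Z$ from $p^+/\int p^+$. Then, for every integer $A\ge1$, the law of $Z$ is within $C\eta^A$ of $N(\mu,I)$ in total variation. The constant $C$ depends only on $A$, $r$ and $\varepsilon$.

**Lemma 2.** Let $S$ be a matrix function such that $S$ and $S^{-1}$ are bounded, and write $\|v\|^2=\int v^TS^{-1}v$. Let $b$ be a random function whose restrictions $b_Q$ to the cells $Q$ of a finite partition are independent and satisfy $\|b_Q\|\le1$. Then the squared total variation distance between the mixture $E\,\mathcal N(q+b,S)$ and $\mathcal N(q,S)$ is at most
$$\|Eb\|^2+\sum_Q(E\|b_Q\|^2)^2.$$

**Lemma 3.** For $0<\gamma\le1$, let $\mathcal R$ be the set of functions on $\mathbf R$ with $R(0)=R'(0)=0$ and $|R'(u)-R'(v)|\le|u-v|^\gamma$. For every $e>0$ there are finitely many $t_j\in[1,2]$ and real $a_j$, with $\sum_ja_j=1$, such that for standard normal $N$,
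$$\sup_{R\in\mathcal R}\Big|\sum_ja_j\,ER(\sqrt{t_j}\,N)\Big|\le e.$$

We now define the procedure. Put
$$\delta=n^{-\beta/(2\beta+d)},\qquad \ell=\log n,$$
so that $n\delta^{2+d/\beta}=1$. In the construction and in Lemmas 4 and 5 we take $\gamma\le1$. This suffices because $\mathcal F(\beta,\gamma,L)\subset\mathcal F(\beta,1,L)$ for $\gamma>1$.

Fix $\varepsilon\in(0,1/10]$ and $\kappa\in(0,1]$. Take $(a_j,t_j)$ from Lemma 3 with $e=\kappa^{d+1}$, and let $h$ be the largest reciprocal of an integer not exceeding $\kappa\delta^{1/\beta}$. Constants $C_0$ depend only on the class and on $\varepsilon$. Constants $C,c>0$ and terms $o(1)$ may also depend on $\kappa$. All bounds are uniform in $f$ and $x$ and hold for large $n$.

*Step 0 (splitting).* Keep a Poisson number of observations, with mean $(1-\varepsilon)n$, and split them at random into five independent Poisson samples. Samples 0, 1, 2 and 3 have size $\varepsilon n$, and the main sample has size $n'=(1-5\varepsilon)n$. If the Poisson number exceeds $n$, return any fixed output. This changes the error by $o(1)$, so we ignore it.

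*Step 1 (pilot).* Let $\mathcal G=n^{-1}\mathbf Z\cap[-2,2]$ and $\delta'=\lceil n\sqrt\delta\rceil/n$. Using sample 0, let $c^0_\alpha(x)$ be the smallest minimizer of $|\hat M_\alpha(x,\cdot)|$ on $\mathcal G\cap[-1,1]$. Obtain $g^0$ and $f^0_\alpha$ by truncating
$$\hat g(x)\qquad\text{and}\qquad\{\hat B(x,c^0_\alpha+\delta')-\hat B(x,c^0_\alpha)\}/\delta'$$
to $[1/L,L]$. Let $\hat\Sigma$ be $(1-5\varepsilon)^{-2}$ times the matrix (3) computed from $g^0$ and $f^0_\alpha$.

*Step 2 (Newton step).* Given a further Poisson sample, put
$$\tilde c_\alpha(x)=c^0_\alpha(x)-\hat M_\alpha(x,c^0_\alpha(x))/f^0_\alpha(x),$$
and round it to the nearest point of $\mathcal G\cap[c^0_\alpha-\delta\ell^2,c^0_\alpha+\delta\ell^2]$. Let $c_{j\alpha}$ be the result for sample 1, thinned to size $\varepsilon n/t_j$. Let $c'_\alpha$ be the result for sample 2. Put $\bar c_\alpha=\sum_ja_jc_{j\alpha}$.

*Step 3 (density).* From sample 3 compute
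$$\tilde f_\alpha(x)=\{\hat B(x,c'_\alpha+\delta)-\hat B(x,c'_\alpha)\}/\delta.$$
Let $\hat f_\alpha$ be its truncation to $[f^0_\alpha-\ell^{-3},f^0_\alpha+\ell^{-3}]$.

*Step 4 (the draw).* Let $1\le\nu\le n$, and give $L^2(\mathcal X;\mathbf R^k)$ the inner product
$$\langle u,v\rangle=\nu\int u^T\hat\Sigma^{-1}v.\tag{6}$$
In an orthonormal basis $(e_j)$, a process $Z$ has law $\mathcal N(\mu,\hat\Sigma/\nu)$ exactly when its coordinates $Z(\nu\hat\Sigma^{-1}e_j)$ are independent $N(\langle\mu,e_j\rangle,1)$.

Choose a second cell size $h_1$ with $h_1^d\asymp n^{\omega}\nu/n^2$, where $\omega\in(0,1/2)$ is a small constant. To an observation $(X,Y)$ attach the function $\xi(X,Y)$ with components
$$\xi_\alpha(X,Y)(x)=-\frac{\Pi_{h_1}(x,X)}{n'\hat f_\alpha(x)}\sum_ja_j\big[\mathbf 1\{Y\le c_{j\alpha}(x)\}-\alpha\big].\tag{7}$$
As $X$ ranges over one $h_1$-cell and $Y$ over $\mathbf R$, these functions span a finite dimensional space, because each $c_{j\alpha}$ takes values in $\mathcal G$. The spaces of different cells are orthogonal.

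In each of these spaces, draw the coordinates as in Lemma 1, using the points of the main sample in that cell. Draw all remaining coordinates as independent standard normal variables. Finally add the drift $\bar c$, and call the result $Z$.

The drift of $Z$ will be close to $q+b$, where
$$b_\alpha(x)=\sum_ja_j\Big\{c_{j\alpha}(x)-\frac{M_\alpha(x,c_{j\alpha}(x))}{\hat f_\alpha(x)}\Big\}-q_\alpha(x).$$

**Lemma 4.** There is an event $\mathcal E$, determined by sample 0 and of probability $1-o(1)$, on which
$$|c^0_\alpha-q_\alpha|\le C\delta\ell,\qquad |f^0_\alpha-f_\alpha|+|g^0-g|\le n^{-c}\qquad\text{throughout }\mathcal X.$$

**Lemma 5.** Condition on an outcome of sample 0 in $\mathcal E$. Then the restrictions of $b$ to the $h$-cells are independent, and

i. $|b(x)|\le C\delta/\ell$;

ii. $E|b(x)|^2\le C\ell^8\delta^2(\delta+\delta^{2\gamma})$;

iii. $|Eb(x)|\le\{C_0(\kappa^{\beta-d/2}+\kappa)+o(1)\}\delta^{1+\gamma}+C\ell^3\delta^2$.

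The last two lemmas hold for all $\beta,\gamma>0$. They concern conversions over $\mathcal F(\beta,\gamma,L)$ with $\hat\Sigma\equiv I$.

**Lemma 6.** For any fixed $M>0$, no such sequence is valid at precision $\nu=\delta^{-4}/M$.

**Lemma 7.** If $(1+\gamma)\beta/(2\beta+d)<r\le1/2$, no such sequence is valid at precision $\nu=n^{2r}$.

## 4. Main Results

**Theorem 4.** Let $d\ge1$, $\beta,\gamma>0$ and $L\ge L_0$. For the class $\mathcal F(\beta,\gamma,L)$, the following statements are equivalent.

(i) $\beta>d/2$ and $2\beta\gamma\ge d$.

(ii) There is a valid sequence of conversions at precision $n$ for which $\sup_x|\hat\Sigma(x)-\Sigma_f(x)|\to0$ in probability, uniformly over the class.

(iii) For some constant $M$, there is a valid sequence of conversions at precision $n$ with $\hat\Sigma\equiv MI$.

*Proof.* We first analyze the procedure at a general precision. Let $\gamma\le1$, and suppose that for some $c'>0$,
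$$1\le\nu\le n,\qquad \nu\delta^4\le n^{-c'},\qquad \nu\delta^{2+2\gamma}\le1.\tag{8}$$
We claim that, if $\omega$ is small enough, the error is uniformly at most
$$C_0(\kappa^{\beta-d/2}+\kappa)\sqrt\nu\,\delta^{1+\gamma}+o(1).\tag{9}$$

Condition on samples 0 to 3 and the thinnings, and assume that $\mathcal E$ holds. We check the hypotheses of Lemma 1 in an $h_1$-cell $Q$. The norm is that of (6), and $\Lambda=n'f$ on $Q\times\mathbf R$. By (4) and (7),
$$\|\xi\|^2\le\eta^2:=\frac{C\nu}{n^2h_1^d}\asymp n^{-\omega},\qquad \operatorname{tr}V\le\eta^2Lnh_1^d\le C.$$

Since $\partial_yM_\alpha\ge1/L$, Condition 1 makes $q_\alpha$ Hölder of order $\min(\beta,1)$. Also $|c_{j\alpha}-q_\alpha|\le2\delta\ell^2$. Hence all values of $c_{j\alpha}$ and $q_\alpha$ on $Q$ lie in an interval $I_\alpha$ of length $n^{-c_1}$, where $c_1>0$ does not depend on $\omega$.

Call $(X,Y)$ exceptional if $Y\in\bigcup_\alpha I_\alpha$. The exceptional set has $\Lambda$-measure at most $Cn^{\omega-c_1}$, which is less than $\eta$ for small $\omega$. Outside it,
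$$\xi_\alpha(X,Y)(x)=-\frac{\Pi_{h_1}(x,X)}{n'\hat f_\alpha(x)}\big[\mathbf 1\{Y\le q_\alpha(X)\}-\alpha\big].\tag{10}$$
As a function of $x\in Q$, this is a polynomial of degree less than $\beta$ divided by $\hat f_\alpha$. Thus hypothesis ii holds with bounded $r$.

Let $v$ be supported on $Q$, and put $w=\hat\Sigma^{-1}v$ and $\tilde w_\alpha=w_\alpha/\hat f_\alpha$. Given $X$, the brackets in (10) have second moment matrix $\Gamma$. Therefore
$$\int\langle v,\xi\rangle^2d\Lambda\le\frac{\nu^2}{n'}\int_Qg\,(\Pi_{h_1}\tilde w)^T\Gamma(\Pi_{h_1}\tilde w)+\eta^3\|v\|^2.$$
The projection is a contraction and commutes with $\Gamma^{1/2}$. The function $g$ varies on $Q$ by a factor $1+o(1)$. Moreover, $\hat f_\alpha-f_\alpha$ and $(1-5\varepsilon)^2\hat\Sigma-\Sigma_f$ tend to zero uniformly. So the right side is at most
$$\{1+o(1)\}\frac{\nu^2}{n'}\int w^T\Sigma_fw+\eta^3\|v\|^2\le\{1-5\varepsilon+o(1)\}\|v\|^2.$$
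This proves hypothesis i.

The $h_1$-cells are independent, and there are at most $Cn^2$ of them. Lemma 1 with large $A$ shows that the conditional law of $Z$ is within $o(1)$ of $\mathcal N(\bar c+\mu,\hat\Sigma/\nu)$, where $\mu=n'\int\xi f$.

Applying (4) to $M_\alpha(\cdot,y)$ for each fixed $y$ gives $\bar c+\mu=q+b+O(h_1^\beta)$. The last term changes the law by at most
$$C\sqrt\nu\,h_1^\beta\le Cn^{\omega\beta/d}(\nu\delta^4)^{(2\beta+d)/(2d)},$$
which tends to zero for small $\omega$.

Now keep sample 0 fixed, and hence $\hat\Sigma$, and average over the other samples and the thinnings. We apply Lemma 2 to the $h$-cells. Since $\nu h^d\delta^2\le1$, Lemma 5(i) gives $\|b_Q\|\le C/\ell\le1$. Lemma 5(ii) and (8) give
$$\sum_Q(E\|b_Q\|^2)^2\le C\ell^{16}\nu^2h^d(\delta^6+\delta^{4+4\gamma})\le C\ell^{16}\{\nu\delta^4+h^d(\nu\delta^{2+2\gamma})^2\}\to0.$$
By Lemma 5(iii), $\|Eb\|$ is bounded by the expression in (9). Since $P(\mathcal E)\to1$, the claim follows.

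*(i) implies (ii).* Replacing $\gamma$ by $\min(\gamma,1)$ preserves (i). We have
$$n\delta^4=\delta^{2-d/\beta},\qquad n\delta^{2+2\gamma}=\delta^{2\gamma-d/\beta},$$
so (8) holds with $\nu=n$.

For each integer $i\ge10$, take $\varepsilon=1/i$. Then take $\kappa$ so small that (9) is at most $1/i$ for large $n$, which is possible because $\beta>d/2$. By Lemma 4, for large $n$ we also have $\sup_x|\hat\Sigma-\Sigma_f|\le C'/i$ with probability at least $1-1/i$, where $C'$ depends only on the class. Choose increasing integers $n_i$ beyond which both statements hold, and use the $i$th procedure for $n_i\le n<n_{i+1}$.

*(ii) implies (iii).* The matrices $\Sigma_f$ are bounded over the class. Hence, for some $M$, we have $\hat\Sigma\le MI$ with probability tending to one uniformly. Add noise on this event.

*(iii) implies (i).* If $\beta\le d/2$, then $\delta^{-4}\le n$, and adding noise contradicts Lemma 6. If $2\beta\gamma<d$, then $(1+\gamma)\beta/(2\beta+d)<1/2$. Adding noise then contradicts Lemma 7 for any $r$ strictly between these two numbers. ∎

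The proof never requires $b$ itself to be $o(n^{-1/2})$. Only its mean must be that small. Its fluctuations are independent across cells and are not revealed by $\hat\Sigma$, so they enter Lemma 2 only to the fourth power.

The next theorem shows that the covariance in (ii) cannot be lowered.

**Theorem 5.** Consider any sequence of conversions at precision $n$ that is valid over $\mathcal F(\beta,\gamma,L)$. Let $f\in\mathcal F(\beta,\gamma,L')$, with $L'<L$ and $\max_\alpha\|q_\alpha\|_\infty<1$. If, under $f$, $\hat\Sigma$ converges uniformly in probability to a bounded nonrandom $S$, then $S\ge\Sigma_f$ almost everywhere.

*Proof.* Let $u$ be smooth on $\mathcal X\times\mathbf R$, constant off this set, and independent of $y$ on each of the half-lines $y\le-2$ and $y\ge2$. Assume that $\int uf=0$. For $|y|\le2$,
$$\int_{-\infty}^yuf\,dv=u(x,-2)B(x,-2)+\int_{-2}^yuf\,dv,$$
and the integral over $v>2$ is $u(x,2)\{g(x)-B(x,2)\}$. Hence $f_t=f(1+tu)$ belongs to $\mathcal F(\beta,\gamma,L)$ for small $t$.

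For continuous $w$, let $\vartheta(t)$ be the value of $\int w^Tq$ under $f_t$. Implicit differentiation gives $\vartheta'(0)=\int\chi uf$, where
$$\chi(x,y)=-\mathbf 1\{x\in\mathcal X\}\sum_\alpha\frac{w_\alpha(x)}{f_\alpha(x)}\big[\mathbf 1\{y\le q_\alpha(x)\}-\alpha\big].$$
By contiguity, $\hat\Sigma\to S$ also under $f_{t/\sqrt n}$. Validity then shows that $T_n=Z(w)$ satisfies the hypothesis of Theorem 3 with $v=\int w^TSw$.

By mollifying and centering $\chi$, we may let $u\to\chi$ in $L^2(f)$. This gives $\int w^TSw\ge\int\chi^2f=\int w^T\Sigma_fw$ for every continuous $w$, and the result follows. ∎

When (2) fails, a reduction is still possible with more noise.

**Theorem 6.** Let $\beta,\gamma>0$ and $L\ge L_0$, and put
$$\rho=\min\Big\{\frac12,\ \frac{\{1+\min(\gamma,1)\}\beta}{2\beta+d}\Big\}.$$
Over $\mathcal F(\beta,\gamma,L)$, a valid sequence of conversions to $\mathcal N(q,n^{-2r}I)$ exists if $0<r<\rho$, and does not exist if $r>\rho$.

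*Proof.* Let $r<r'<\rho$, and replace $\gamma$ by $\min(\gamma,1)$. Then $\nu=n^{2r'}$ satisfies (8), and $\sqrt\nu\,\delta^{1+\gamma}\to0$. So (9) tends to zero with $\varepsilon=1/10$ and $\kappa=1$. Since $\hat\Sigma$ is bounded, adding noise gives the first assertion.

Now let $r>\rho$ and suppose that a valid sequence exists. If $r>1/2$, adding noise gives a conversion at precision $n$ whose $\hat\Sigma$ is an arbitrarily small multiple of $I$, contrary to Theorem 5. If $r>2\beta/(2\beta+d)$, adding noise contradicts Lemma 6. The remaining case is excluded by Lemma 7. ∎

## 5. Applications

In this section (2) holds, $f\in\mathcal F(\beta,\gamma,L)$, and $(Z,\hat\Sigma)$ is the conversion of Theorem 4(ii).

### 5.1 Any number of points

Take one level $\alpha$. Let $\phi$ be a bounded kernel with integral one, supported in $[-1/2,1/2]^d$. For a bandwidth $a=a_n$ and points $x_1,\dots,x_m$, where $m=m_n$, put
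$$w_i(x)=a^{-d}\phi\Big(\frac{x_i-x}{a}\Big),\qquad \hat q_i=Z(w_i),\qquad \bar q_i=\int w_iq_\alpha,\qquad s_i^2=\frac1n\int w_i^2\hat\Sigma.$$

**Corollary 1.** Suppose that the $w_i$ have disjoint supports in $\mathcal X$. Then, with no further restriction on $m$ or $a$, the total variation distance between the law of $((\hat q_i-\bar q_i)/s_i)_{i\le m}$ and $N(0,I_m)$ tends to zero. If $mna^d\max_i|\bar q_i-q_\alpha(x_i)|^2\to0$, the same holds with $q_\alpha(x_i)$ in place of $\bar q_i$.

*Proof.* For the process $Z^*$ of Definition 3, the vector is exactly standard normal given $\hat\Sigma$. A measurable map does not increase total variation. Changing the centers shifts the vector by an amount whose squared length is $O_p(mna^d\max_i|\bar q_i-q_\alpha(x_i)|^2)$. ∎

If $a\to0$, then $na^ds_i^2=\sigma^2(x_i)\int\phi^2+o_p(1)$ uniformly in $i$. For $d=1$ and $m=2$, these are the diagonal entries of the covariance matrix in [22].

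### 5.2 Other procedures and prediction intervals

**Corollary 2.** Take any decision rule for the white noise model with known covariance, and any loss with values in $[0,1]$. Both may depend on $n$. The risk of the rule applied to $(Z,\hat\Sigma)$ differs by $o(1)$ from its risk under $\mathcal N(q,\hat\Sigma/n)$, averaged over $\hat\Sigma$. This holds uniformly in $f$, the rule and the loss.

*Proof.* The difference is at most the error of the conversion. ∎

For example, let $\mathcal A=\{0.05,0.95\}$, so that $q(x)$ gives the ends of the equal-tailed 90% prediction interval. Choose any finite family of local or global averages of its ends or its length. Simultaneous confidence intervals for these averages, calibrated by simulation from $\mathcal N(0,\hat\Sigma/n)$, have asymptotically exact joint coverage however fast the family grows. Bandwidths may therefore be chosen from the family after looking at $Z$.

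## 6. Conclusion

For i.i.d. data, finitely many levels and the Hölder classes of Section 3, joint normality extends from a few distinct points to whole conditional quantile curves. A reduction to white noise of order $n^{-1/2}$ exists exactly when $\beta>d/2$ and $2\beta\gamma\ge d$, and it can then attain the efficient covariance. The procedure is randomized and is tuned to the class. Its finite sample performance has not been studied here.

## 7. Appendix

**Proof of Lemma 1.** *(a) Moments of $p$.* Put $\zeta=z+\mathrm iN$ and $\zeta'=z+\mathrm iN'$, with $N,N'$ independent and standard normal. Theorem 1 gives
$$Ep(z)=\varphi(z)Ee^{\mu\cdot\zeta}=\varphi(z-\mu),\qquad Ep(z)^2=\varphi(z)^2E\exp\{\mu\cdot(\zeta+\zeta')+\zeta\cdot V\zeta'\}.$$
To justify the change in the order of integration, use $|uv|\le(|u|^2+|v|^2)/2$ at each Poisson point. The Poisson expectation of $\prod_i|1+\xi_i\cdot\zeta||1+\xi_i\cdot\zeta'|$ is then at most
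$$\exp\{2\mu\cdot z+z\cdot Vz+(N\cdot VN+N'\cdot VN')/2\},$$
which is integrable in $(N,N')$ because $V<I$.

In an eigenbasis of $V$, with eigenvalues $v_j$, the Gaussian integral factorizes. Evaluating it in the variables $(N\pm N')/\sqrt2$ yields
$$\frac{Ep(z)^2}{\varphi(z-\mu)^2}=\prod_j(1-v_j^2)^{-1/2}\exp\Big\{\frac{v_j(z_j-\mu_j)^2}{1+v_j}\Big\}.$$
Integrate against $\varphi(z-\mu)$ and use the Cauchy–Schwarz inequality:
$$E\Big(\int|p|\Big)^2\le\prod_j(1-v_j)^{-1}\le e^{r/\varepsilon}.\tag{11}$$

*(b) The negative part.* Fix vectors with $|\xi_i|\le\eta$ that span a space of dimension at most $r+2A$ and satisfy $\hat V=\sum_i\xi_i\xi_i^T\le(1-\varepsilon/2)I$. We show that, for small $\eta$,
$$\int p^-\le C\exp(-c\eta^{-1/2}).\tag{12}$$
The function $p$ has a standard normal factor on the orthogonal complement of the span, so we may assume that $m\le r+2A$.

Put $T=I-\hat V$ and $p_0(z)=p(z+\sum_i\xi_i)$. By (5),
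$$\int e^{w\cdot z}p_0(z)\,dz=e^{w\cdot Tw/2}\,\Omega(w),\qquad \Omega(w)=\prod_iH(w\cdot\xi_i),\qquad H(u)=(1+u)e^{-u+u^2/2}.$$
For complex $|u|\le1/2$ we have $|\log H(u)|\le C|u|^3$. For real $u,v$ with $|u|\le1/2$,
$$|H(u+\mathrm iv)|^2=\{(1+u)^2+v^2\}e^{-2u+u^2-v^2}\le\exp\{C|u|(u^2+v^2)\},$$
because $(1+u)^2+v^2\le(1+u)^2\exp\{v^2/(1+u)^2\}$.

Let $\lambda=\eta^{-1/4}$, and let $\theta,t$ be real vectors with $|\theta|\le\lambda$. Since $\hat V\le I$, these bounds give, for small $\eta$,
$$|\Omega(\theta+\mathrm it)|\le\exp\{C\eta\lambda(\lambda^2+|t|^2)\}\le2e^{\varepsilon|t|^2/8}.$$
They also give $|\log\Omega(\theta+\mathrm it)|\le C\eta^{1/4}$ when $|t|\le\lambda$.

Let $\varphi_T$ be the $N(0,T)$ density. As $T\ge\varepsilon I/2$, Fourier inversion shows that
$$p_0(z)=e^{-\theta\cdot z+\theta\cdot T\theta/2}\{\varphi_T(z-T\theta)+o(1)\}\qquad(\eta\to0),$$
uniformly in $z$, in $|\theta|\le\lambda$ and in the vectors $\xi_i$.

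If $|z|\le\varepsilon\lambda/2$, take $\theta=T^{-1}z$. Since $\varphi_T(0)\ge(2\pi)^{-m/2}$, we get $p_0(z)>0$. Otherwise take $\theta=\varepsilon\lambda z/(2|z|)$, which gives $|p_0(z)|\le Ce^{-\varepsilon\lambda|z|/4}$. Integrating this over $|z|>\varepsilon\lambda/2$ proves (12).

*(c) Conclusion.* The probability that at least $2A$ points fall in the exceptional set is at most $\eta^{2A}$.

Next consider the Frobenius norm of $\hat V-V$. By the formula for moments in terms of joint cumulants, $E\|\hat V-V\|^{2A}$ is a sum over partitions of $\{1,\dots,2A\}$ into blocks of size at least two. Each term is bounded by a product in which a block of size $j$ contributes
$$\int|\xi|^{2j}d\Lambda\le r\eta^{2j-2}\le r\eta^j.$$
So the moment is at most $C\eta^{2A}$. By Markov's inequality, the assumptions of (b) fail with probability at most $C\eta^{2A}$.

Since $\int p=1$, the $L^1$ distance between $p$ and $p^+/\int p^+$ is $2\int p^-$. Since $Ep=\varphi(\cdot-\mu)$, the required total variation distance is at most $E\int p^-$. By (11), (12) and the Cauchy–Schwarz inequality, this is at most $C\eta^A$ for small $\eta$. For other values of $\eta$ the assertion is trivial. ∎

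**Proof of Lemma 2.** Let $b'$ be an independent copy of $b$. The likelihood ratio of the mixture with respect to $\mathcal N(q,S)$ has second moment
$$Ee^{\langle b,b'\rangle}=\prod_QEe^{\langle b_Q,b'_Q\rangle}\le\prod_Q\{1+\|Eb_Q\|^2+(E\|b_Q\|^2)^2\},$$
because $e^u\le1+u+u^2$ for $|u|\le1$. If $D$ denotes the asserted bound, the squared distance is at most $\min\{1,(e^D-1)/4\}\le D$. ∎

**Proof of Lemma 3.** The set $\mathcal R$ is convex, symmetric and compact under locally uniform convergence. Since $|R(u)|\le|u|^{1+\gamma}$, each map $R\mapsto ER(\sqrt tN)$ is continuous. Apply Theorem 2 to $\sum_ja_jER(\sqrt{t_j}N)$, where $a$ ranges over the finitely supported signed measures of mass one on $[1,2]$.

For fixed $R$, the infimum over $a$ is $-\infty$ unless $t\mapsto ER(\sqrt tN)$ is constant on $[1,2]$. This function is analytic on $(0,\infty)$ and tends to zero as $t\to0$, so the constant must be zero. Thus the minimax value is zero. The symmetry of $\mathcal R$ gives the bound in absolute value. ∎

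**Proof of Lemma 4.** On each cell, expand $\hat B(\cdot,y)-E\hat B(\cdot,y)$ in a fixed polynomial basis rescaled to the cell. Each coefficient is a centered Poisson sum whose variance and summands are at most $C/(nh^d)\le C\delta^2$.

Apply Theorem 1, a union bound over the cells and over $y\in\mathcal G\cup\{\infty\}$, and (4). With probability $1-o(1)$, we obtain $|\hat B-B|\le\delta\ell$ for all $x$ and all these $y$. Let $\mathcal E$ be this event.

The grid has mesh $1/n$, and $1/L\le\partial_yM_\alpha\le L$. Hence $|c^0_\alpha-q_\alpha|\le C\delta\ell$ on $\mathcal E$. It follows that $|f^0_\alpha-f_\alpha|\le C\{\delta\ell/\delta'+(\delta')^\gamma\}$, while $|g^0-g|\le\delta\ell$. ∎

**Proof of Lemma 5.** Given sample 0, $b(x)$ depends only on the Poisson points, and their thinning marks, in the $h$-cell of $x$. This proves independence.

Fix $x$ and $\alpha$, and drop them from the notation except in $f_\alpha$. Put $R(u)=M(q+u)-f_\alpha u$ for $|u|\le1$, and extend $R$ so that $R'$ is continuous and constant on each side of $[-1,1]$. Then $R/L\in\mathcal R$, and
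$$b=(\bar c-q)\Big(1-\frac{f_\alpha}{\hat f}\Big)-\frac1{\hat f}\sum_ja_jR(c_j-q).\tag{13}$$
The truncations give $|c_j-q|\le2\delta\ell^2$ and $|\hat f-f_\alpha|\le2\ell^{-3}$. Part i follows.

*The Newton step.* Write $\tilde c_j-q=m+\zeta_j$, where $E\zeta_j=0$. The mean $m$ does not depend on $j$, and by (4),
$$m=(c^0-q)(1-f_\alpha/f^0)-R(c^0-q)/f^0+O(h^\beta).$$
The variance of $\zeta_j$ is $t_js^2$, where $s$ does not depend on $j$. Lemma 4 and (4) give
$$|m|\le C_0\kappa^\beta\delta,\qquad s\le C_0\kappa^{-d/2}\delta.\tag{14}$$

The variable $\zeta_j/\delta$ is a centered Poisson sum with bounded variance and summands $O(\delta)$. So its cumulants of order three and higher tend to zero, and its fourth moment is bounded. The rounding satisfies $|c_j-q|\le|\tilde c_j-q|+1/n$, and it moves $\tilde c_j$ by at most $1/n$ unless $|\zeta_j|>\delta\ell^2/2$. Hence $E(c_j-\tilde c_j)^2=o(\delta^2)$, and
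$$E(\bar c-q)=m+o(\delta),\qquad ER(c_j-q)=ER(m+\sqrt{t_j}\,sN)+o(\delta^{1+\gamma}).\tag{15}$$

To check the second relation uniformly, take any sequence of densities, points and outcomes in $\mathcal E$. Along a subsequence, $m/\delta$, $s/\delta$ and the functions $\delta^{-1-\gamma}R(\delta\,\cdot)\in L\mathcal R$ all converge. The relation then follows from convergence in law to a possibly degenerate normal variable, together with the bound on fourth moments.

For $s>0$, the function $u\mapsto s^{-1-\gamma}\{R(m+su)-R(m)-R'(m)su\}$ belongs to $L\mathcal R$. By Lemma 3, (14) and (15),
$$\Big|\sum_ja_jER(c_j-q)\Big|\le L|m|^{1+\gamma}+L\kappa^{d+1}s^{1+\gamma}+o(\delta^{1+\gamma})\le\{C_0(\kappa^\beta+\kappa)+o(1)\}\delta^{1+\gamma}.\tag{16}$$

*The density.* As in (14), $E(c'-q)^2\le C_0\kappa^{-d}\delta^2$. Given $c'$, the variance of $\tilde f$ is at most $C/(nh^d\delta)\le C\delta$. By Conditions 1 and 2, its conditional mean is within $C_0\{h^\beta+(|c'-q|+\delta)^\gamma\}$ of $f_\alpha$. Thus
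$$|E\tilde f-f_\alpha|\le C_0\kappa^{-d/2}\delta^\gamma,\qquad E(\hat f-f_\alpha)^2\le E(\tilde f-f_\alpha)^2\le C(\delta+\delta^{2\gamma}).$$
Together with (13), this proves part ii.

The truncation acts only when $|\tilde f-f_\alpha|>\ell^{-3}/2$, so $E|\hat f-\tilde f|\le2\ell^3E(\tilde f-f_\alpha)^2$. The identity
$$1-\frac{f_\alpha}{\hat f}=\frac{\hat f-f_\alpha}{f_\alpha}-\frac{(\hat f-f_\alpha)^2}{f_\alpha\hat f}$$
now gives
$$|E(1-f_\alpha/\hat f)|\le C_0\kappa^{-d/2}\delta^\gamma+C\ell^3(\delta+\delta^{2\gamma}).\tag{17}$$

Finally, $\hat f$ is independent of the $c_j$, so the expectations of both products in (13) factorize. Since $1/\hat f\le2L$, inserting (14)–(17) proves part iii. ∎

**A family of densities for Lemmas 6 and 7.** Let $\alpha=\min\mathcal A$. Choose a distribution function $F_0$ with a smooth positive density that equals a constant $c_*$ on $[-1/2,1/2]$. Require $F_0(0)=\alpha$, and let the quantiles at the other levels of $\mathcal A$ lie in $(1/2,1)$. Let $G$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$.

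Take $X$ uniform on $\mathcal X$, and set
$$F(y\mid x)=F_0(y)+c_*\{T(y)-u(x)\}G(y).\tag{18}$$
There are $c_2>0$ and $L_0$ such that (18) defines a member of $\mathcal F(\beta,\gamma,L_0/2)$ whenever $\|u\|_\beta\le c_2$ and $\|T\|_{1+\gamma}\le c_2$. Its $\alpha$th quantile satisfies
$$q_\alpha(x)+T(q_\alpha(x))=u(x).\tag{19}$$

Let $\psi$ be smooth and supported inside $\mathcal X$, with $0\le\psi\le1$ and $\psi=1$ on a set of volume at least $3/4$. Let $\psi_Q$ be its copy on an $h$-cell $Q$, where $h$ is chosen anew in each proof. Then
$$\Big\|\sum_Qu_Q\psi_Q\Big\|_\beta\le Ch^{-\beta}\max_Q|u_Q|.$$
Below, $Z$ denotes the $\alpha$th component of the output.

**Proof of Lemma 6.** Use $m=h^{-d}\sim An^2\delta^4$ cells, where $A$ is a large constant. Then $m\to\infty$ and $h^\beta\sim A^{-\beta/d}\delta^2$.

In (18), take $T=0$ and $u=\theta\sum_Q\epsilon_Q\psi_Q$. Here the $\epsilon_Q$ are independent fair signs, and $\theta=ch^\beta$ with $c$ small. Thus $q_\alpha=u$, and $\theta/\delta^2\to\theta_0=cA^{-\beta/d}$. With $\operatorname{sign}0=1$, put
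$$D=m^{-1/2}\sum_Q\epsilon_Q\operatorname{sign}Z(\psi_Q).$$

Let $\Phi$ be the standard normal distribution function. If $Z$ has exactly the white noise law, the summands are i.i.d. signs with mean $2\Phi(\theta\sqrt{\nu/m}\,\|\psi\|_{L^2})-1$. Hence
$$P(D>0)\to\Phi\big(\theta_0\sqrt{2/(\pi M)}\,\|\psi\|_{L^2}\big).\tag{20}$$

Now let $Z$ be computed from the sample. Given the sample and $Z$, the signs $\epsilon_Q$ are still independent. Each observation in $Q$ changes the log odds of $\epsilon_Q$ by at most $C\theta$, where $C$ does not depend on $A$. The absolute values of the posterior means therefore sum to at most $Cn\theta$.

It follows that the conditional mean of $D$ is at most $Cn\theta/\sqrt m\to C\theta_0/\sqrt A$ in absolute value, and that its conditional variance tends to one. By the Berry–Esseen theorem,
$$\limsup P(D>0)\le\Phi(C\theta_0/\sqrt A).$$
For large $A$, this is strictly less than the limit in (20). The error of the conversion, averaged over the signs, is at least the difference of the two probabilities. So it does not tend to zero. ∎

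**Proof of Lemma 7.** Choose $\varsigma>0$ so small that $(\delta n^{-\varsigma})^{1+\gamma}n^r\to\infty$, and take $h^\beta\sim\delta n^{-\varsigma}$. Then $nh^{d+2\beta}\le n^{-2\varsigma}$ for large $n$. Fix a large integer $K$ and a small $c>0$. In (18), put
$$\tau=ch^\beta/K,\qquad T(y)=c\tau^{1+\gamma}\cos(y/\tau),\qquad u=\pi\tau\sum_QJ_Q\psi_Q.$$

The $J_Q$ are i.i.d. with the law of $\mathrm{Binomial}(2K,1/2)-K$, conditioned to be even under the first prior and odd under the second. Both laws are symmetric. Their moments agree up to order $2K-1$, because the $2K$th difference of a polynomial of smaller degree vanishes.

By (19),
$$\int q_\alpha=\int u-c\tau^{1+\gamma}\int\cos(u/\tau)+O(\tau^{1+2\gamma}).$$
The integral of the cosine is at least $1/2$ under the first prior and at most $-1/2$ under the second. The term $\int u$ has mean zero and standard deviation $O(h^{\beta+d/2})=O(n^{-1/2})$. Since $n^{-1/2}\le n^{-r}=o(\tau^{1+\gamma})$, under a valid conversion the sign of $Z(1)$ would identify the prior with probability tending to one.

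We show that the sample cannot do this. Condition on the covariates, and consider a cell $Q$ containing $N_Q$ of them. Relative to the law (18) with $u=0$, the responses in $Q$ have density $\prod_i(1+J_Qv_i)$. Under that law the $v_i$ are independent and centered, and $K|v_i|\le Ch^\beta$.

Expand the product and average over $J_Q$. The terms of degree less than $2K$ are the same for both priors, and products of the $v_i$ over different index sets are orthogonal. So the squared $L^2$ distance between the two mixture densities is at most
$$4\sum_{j\ge2K}\binom{N_Q}{j}(Ch^\beta)^{2j}.$$
Since $E\binom{N_Q}{j}\le(nh^d)^j/j!$, the expectation of this bound is $O(n^{-4\varsigma K})$.

Given the covariates, the cells are independent under both priors. The two laws of the sample are therefore within $O(h^{-d}n^{-2\varsigma K})$ in total variation. This tends to zero for large $K$, which is a contradiction. ∎
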